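# Inverse Monotropic Optimization with Unknown Convex Costs: An Integrability Theorem for Tensions and Flows on 3-Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotropic program minimizes a separable convex cost subject to $Ex=b$. Minimum cost tensions and flows are the main examples. We study the inverse problem in which the cost is an unknown differentiable, strictly convex separable function and optimal solutions, none of them at a bound, are observed for several right-hand sides. Two observations admit a common cost exactly when their difference passes a sign test on cuts (for tensions) or cycles (for flows). We show that for three observations the question is already as hard as general linear programming, even on 3-connected networks.

Our main result is that the sign test becomes sufficient again when a solution is given for every right-hand side attainable strictly within the bounds. On a simple 3-connected network, if any two solutions with nearby right-hand sides pass the test, then one separable convex cost makes all of them optimal. On the observed range this cost is unique up to a positive factor and terms that are constant on each feasible set. The existence statement holds for every connected totally unimodular system whose simplified matroid is 3-connected of rank at least three, and it fails for every other connected totally unimodular system of rank at least two. It can also fail if one arc has a gain or if bounds are attained.

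**Keywords:** inverse problems, tension problems, monotropic programming, integrability, regular matroids

## 1 Introduction

In an inverse optimization problem the solutions are known and the objective is sought. When the objective is nonlinear, one solution says very little about it, and the system has to be observed under different loads. Two questions then precede any choice of norm. Is there a cost that makes all the observations optimal? If so, do they determine it?

For one observation and linear costs, the theory on networks is combinatorial. Ahuja and Orlin [1, 2] solve inverse flow problems by means of residual cycles. Güler [15] obtains the corresponding results for tensions with residual cuts, proposes monotropic programming as the common framework, and names regular matroids as a further direction. Her costs are linear, whereas monotropic programming [21] was built for convex ones. Nonlinear costs have been estimated from many observations, for example by Bertsimas *et al.* [4] and Aswani *et al.* [3], and González-Sanz *et al.* [13] study the identifiability of linear transport costs. Our aim is to find out how far conditions on cuts and cycles decide the existence of a convex cost.

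Let $E$ be a real matrix with $r$ independent rows and columns $a_j$, $j\in J$. We consider

$$\text{Minimize}\quad \sum_{j\in J} f_j(x_j)\qquad\text{subject to}\quad Ex=b, \tag{P}$$

where each $f_j$ is closed, proper and convex. We write $\mathcal C$ for the kernel of $E$ and $\mathcal D=\mathcal C^\perp$ for its row space. A connected digraph $G=(N,A)$ gives two instances with $J=A$.

- In the *flow problem*, $\mathcal C$ consists of the circulations, $\mathcal D$ of the tensions, and $b$ is the vector of demands.
- In the *tension problem*, each arc has a target $t_j$, such as the nominal duration of an activity. A tension $\theta$ is chosen to minimize $\sum_j f_j(\theta_j-t_j)$. Here $x=\theta-t$, the space $\mathcal C$ consists of the tensions, $\mathcal D$ of the circulations, and $b=-Et$.

Let $M$ be the matroid of the columns of $E$ (see Oxley [18]). Its *circuits* are the elementary supports of $\mathcal C$, that is, cycles for flows and minimal cuts for tensions. For each circuit $P$ we fix a vector $e_P\in\mathcal C$ with support $P$. The matroid is *regular* if it is the matroid of a totally unimodular matrix, and *connected* if any two elements lie in a common circuit. A connected matroid is *3-connected* if there is no partition $J=J_1\cup J_2$ with $|J_1|,|J_2|\ge2$ and $\operatorname{rank}J_1+\operatorname{rank}J_2=r+1$. The *simplification* $\operatorname{si}(M)$ keeps one column from each class of proportional nonzero columns. If $G$ is simple and 3-connected, then the matroids of both network problems are regular and 3-connected, of rank at least three.

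Whether two observations have a common cost is decided by a sign test on circuits. We show that three observations can encode an arbitrary system of linear inequalities. Nevertheless, if a solution is observed for every right-hand side, no bound is attained, and $M$ is regular and 3-connected of rank at least three, then the test on pairs implies the existence of a common cost. For flows, this means that node potentials and a characteristic curve for each arc need not be assumed: they follow from the directions in which the flows change. We also determine exactly which connected regular matroids have this property.

Questions of this kind are known in demand theory as integrability problems. There, consistency of all pairs of observations does not imply the existence of an objective, even with complete data (Gale [12]). Csiszár [7] derives separable objectives from axioms, but he needs a selection rule for arbitrary linear constraints, while our matrix is fixed. Our proof starts from the additive representation theorem of Debreu [9] and Gorman [14].

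The closest results we know are algebraic. Matúš [17] shows that representations of the matroid of $K_4$ by partitions come from groups, and Zaslavsky [24] shows that biased expansions of 3-connected graphs with at least four nodes do. The idea that $K_4$ creates a group and 3-connectivity spreads it belongs to this line of work. Those results assume that the values on all but one element of a circuit can be prescribed arbitrarily. In our setting this holds only locally, and we must also treat cuts and the other regular matroids.

Sections 2 and 3 deal with two and three observations. Section 4 states and proves the main theorem. Section 5 gives two consequences and two examples that delimit it, and Section 6 lists open questions.

## 2 Inverse Problem with Two Observations

For linear costs, optimality of a tension is decided by the residual cuts [15]. In this section we record the analogous criterion for two observations and an unknown convex cost. It is a direct consequence of a classical theorem of the alternative. Broström and Holmberg [5] use a related cycle condition for pairs of shortest path graphs.

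**Definition 1.** A ***marginal cost*** is a family $\varphi=(\varphi_j)_{j\in J}$ of continuous, strictly increasing functions, each defined on an open interval. It ***explains*** a set $S\subseteq\mathbb R^J$ if, for every $x\in S$, the vector $\varphi(x)=(\varphi_j(x_j))_{j\in J}$ is defined and lies in $\mathcal D$. Two points are ***compatible*** if some marginal cost explains both.

Given $\varphi$, let $f_j$ be a primitive of $\varphi_j$, extended by its limits to the ends of the interval and by $+\infty$ beyond. If $\varphi(x)\in\mathcal D$, then every $y\ne x$ with $Ey=Ex$ satisfies

$$\sum_j f_j(y_j)>\sum_j f_j(x_j)+\varphi(x)\cdot(y-x)=\sum_j f_j(x_j).$$

So $x$ is the unique optimum of (P) for $b=Ex$. Conversely, if the $f_j$ are differentiable and strictly convex in the interiors of their domains, then their derivatives explain all optima in these interiors.

We may multiply a column $a_j$ by any $\lambda\neq0$, provided that we replace $x_j$ by $x_j/\lambda$ and $\varphi_j(\xi)$ by $\lambda\varphi_j(\lambda\xi)$. Such scalings, and row operations, affect none of the properties studied below.

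**Property 2.** *Points $x^1,\dots,x^K$ can be explained if and only if there are $v^1,\dots,v^K\in\mathcal D$ such that $v^k-v^l$ has the same sign vector as $x^k-x^l$ for all $k,l$.*

**Proof:** For necessity take $v^k=\varphi(x^k)$. For sufficiency, interpolate the points $(x^k_j,v^k_j)$ by a strictly increasing piecewise linear function. ■

**Theorem 3.** *For $z=x-x'$ the following are equivalent.*

1. *The points $x$ and $x'$ are compatible.*
2. *Some $v\in\mathcal D$ has the same sign vector as $z$.*
3. *For every circuit $P$, the numbers $e_P(j)z_j$, $j\in P$, are either all zero or include both signs.*

**Proof:** The first two statements are equivalent by Property 2. Let $Z_j$ be $(0,\infty)$, $\{0\}$ or $(-\infty,0)$ according to the sign of $z_j$. By [20, Theorem 22.6], $\mathcal D$ misses $\prod_jZ_j$ exactly when some elementary vector $c$ of $\mathcal C$ has $\sum_jc_jZ_j\subseteq(0,\infty)$. This says that all $c_jz_j$ are nonnegative and one is positive. ■

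We call the third statement the *sign test*. On a network, reverse the arcs with $z_j<0$. For tensions the test asks that, after deleting the arcs with $z_j=0$, every arc lies on a directed cycle. For flows it asks that, after contracting these arcs, no arc does. Both can be checked in linear time.

**Lemma 4.** *There is a constant $\kappa$, depending only on $E$, such that $\|x-x'\|\le\kappa\|Ex-Ex'\|$ for all compatible $x,x'$.*

**Proof:** Let $Z$ be the set of all $z$ for which some $v\in\mathcal D$ has $z_jv_j>0$ whenever $z_j\ne0$. It is a finite union of closed cones and contains $x-x'$. A nonzero $z\in Z$ has $z\cdot v>0$, so $Ez\ne0$. Hence $\|Ez\|$ is bounded away from zero on the unit vectors of $Z$. ■

## 3 Inverse Problem with Three Observations

Itai [16] and Ding *et al.* [11] show that flows with two commodities are as hard as linear programs. We find a similar jump in the inverse problem. By Property 2, finitely many observations can be checked by linear programming, and we now prove the converse reduction for three of them. It uses the familiar fact that three directions in the plane suffice to express addition (compare Renz and Mitra [19]).

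**Theorem 5.** *Let $Qy\le d$ be an integer system whose nonzero entries have $L$ binary digits in total. One can construct in polynomial time a simple 3-connected digraph with $O(L)$ arcs, and three vectors in $\{-1,0,1\}^A$, that can be explained in the tension problem if and only if the system is feasible. The same holds for the flow problem.*

**Proof:** We first pass to a standard form. Discard zero rows and columns. All minors of $(Q\mid d)$ have absolute value at most $2^L$. If the system is infeasible, then a basic Farkas vector $u\ge0$ with $uQ=0$ and $ud=-1$ has sum at most $L2^L\le4^L$. Hence the system is feasible exactly when $Qy<d+4^{-L}\mathbf 1$ is. The latter amounts to solving

$$Q(y^+-y^-)+s-td-\tau\mathbf 1=0,\qquad t=4^L\tau$$

in positive variables. Introduce new variables for the successive doubles of each variable, and expand the coefficients in binary. This gives an equivalent integer system

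$$Hp=0,\quad p>0,\qquad\text{with}\quad\sum_{i,l}|H_{il}|=O(L). \tag{1}$$

By appending a redundant row we may assume that every column of $H$ sums to zero. We may also assume that no row or column is zero.

Let $\Pi=\mathbb R^3/\mathbb R(1,1,1)$ and let $g_1,g_2,g_3$ be the images of the unit vectors. Up to scaling, their only linear relation is $g_1+g_2+g_3=0$. By Property 2, three observations can be explained exactly when there is a $\Pi$-valued circulation (in the tension problem) or tension (in the flow problem) whose value on each arc $j$ is ordered like $(x^1_j,x^2_j,x^3_j)$. We use the following colours.

- Colour $k\in\{1,2,3\}$: the observed triple is the $k$th unit vector. The value must be a positive multiple of $g_k$.
- Colour $0$: the triple is $(0,0,0)$. The value must be zero.
- Colour $*$: the triple is $(1,0,-1)$. The value must lie in a fixed open cone.

*Tensions.* Take one node for each row of $H$. For column $l$ take a cycle of length $\sum_i|H_{il}|$. Colour its arcs 2 and 3 alternately, and orient them so that its nodes are alternately sources and sinks. Give each source an outgoing arc of colour 1 and each sink an incoming arc of colour 1. Row node $i$ is the head of $\max(H_{il},0)$ arcs of the first kind and the tail of $\max(-H_{il},0)$ arcs of the second kind.

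Conservation at a cycle node says that its three arcs carry equal multiples of $g_1,g_2,g_3$. So all arcs of column $l$ carry the same multiple $p_l>0$. Conservation at the row nodes is then exactly (1). Finally, subdivide every arc, keeping its colour and direction, and join three new nodes to each other and to all other nodes by arcs of colour 0. The graph becomes simple and 3-connected, and the conditions are unchanged.

*Flows.* Multiply $H$ by 3, so that the following cycles have length at least three. For each column $l$ take a master arc of colour 1. For row $i$ take a cycle of arcs of colour 1, in which $|H_{il}|$ arcs are assigned to column $l$, forward if $H_{il}>0$ and backward otherwise. Tie each assigned arc $(u'',w'')$ to its master $(u,w)$ through two new nodes $u',w'$. The arc $(u',w')$ has colour 1, the arcs $(u,u'),(w,w')$ have colour 2, and the arcs $(u',u''),(w',w'')$ have colour 3.

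The two quadrilaterals of a tie force the assigned arc to have the value $p_lg_1$ of its master. The row cycles then give (1). Conversely, a solution of (1) gives potentials on the masters and on the row cycles. Translate the potentials on the cycles far in the direction $g_2+g_3$. Each difference from $u$ to $u''$ is then a positive combination of $g_2$ and $g_3$, which provides the potentials of $u'$ and $w'$.

Finally, add three nodes in turn, each the head of arcs of colour $*$ from all earlier nodes. These arcs impose no restriction, since each new potential can be placed far out in the open cone. The resulting graph is simple and 3-connected. ■

For instance, apply the tension construction to the matrix with columns $(2,-1,-1)$ and $(-3,1,2)$. System (1) has no solution, but each pair of observations passes the sign test. Indeed, for observations 2 and 3 the column cycles become directed cycles. For the other two pairs the arcs form paths from row node 1 to each of the row nodes 2 and 3 and back.

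## 4 Inverse Problem with Complete Observations

The last example shows that pairwise compatibility does not suffice for three observations. We now show that it does suffice when all right-hand sides are observed.

**Definition 6.** Let $I=\prod_jI_j$ be a product of nonempty open intervals, bounded or not, and let $B=E(I)$. A ***rule*** on $I$ is a map $X:B\to I$ with $EX(b)=b$. It is ***consistent*** if any two of its values pass the sign test. It is ***locally consistent*** if every point of $B$ has a neighbourhood on which this holds.

No continuity or differentiability of $X$ is assumed.

**Theorem 7.** ***(Integrability Theorem)*** *Let $M$ be connected and regular, of rank $r\ge2$. The following are equivalent.*

*(a) $\operatorname{si}(M)$ is 3-connected and $r\ge3$.*

*(b) For every open box $I$ and every locally consistent rule $X$ on $I$, one marginal cost explains all of $X(B)$.*

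*(c) For every consistent rule on $\mathbb R^J$, one marginal cost explains all its values.*

*In (b), the marginal cost is unique on the intervals $X_j(B)$ up to $\varphi\mapsto\alpha\varphi+\beta$ with $\alpha>0$ and $\beta\in\mathcal D$.*

In particular, (b) holds for both tensions and flows on every simple 3-connected graph. The freedom in $\beta$ is unavoidable, since $\beta\cdot x$ is constant on each feasible set.

Clearly (b) implies (c). Section 4.1 constructs costs locally, Section 4.2 joins them to prove that (a) implies (b), and Section 4.3 proves that (c) implies (a).

### 4.1 Local Costs

We need the following known results.

**Theorem 8** (Debreu [9], Gorman [14]). *Let $W(p,q,s)$ be continuous and strictly increasing in each variable on a product of three open intervals. Suppose that the order which $W$ induces on the pairs $(p,q)$ does not depend on $s$, and that the order on the pairs $(q,s)$ does not depend on $p$. Then $W$ is a strictly increasing function of $\psi_1(p)+\psi_2(q)+\psi_3(s)$ for some continuous, strictly increasing $\psi_1,\psi_2,\psi_3$.*

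**Theorem 9.**

1. *Two real matrices of full row rank with the same regular matroid differ by row operations and nonzero column scalings* (Brylawski and Lucas [6]).
2. *Every nonempty 3-connected matroid $M$ has an element $k$ such that $\operatorname{si}(M/k)$ is 3-connected* (Cunningham [8] and Seymour; see Wu [23]).

Here the contraction $M/k$ corresponds to the row space $\{v_{J-k}:v\in\mathcal D,\ v_k=0\}$, and the deletion $M\backslash k$ to $\{v_{J-k}:v\in\mathcal D\}$. We also use three standard facts [18]. Regularity is preserved by deletion, contraction and duality. If $M$ is 3-connected with at least four elements, then $M/k$ and $M\backslash k$ are connected. The only 3-connected regular matroid of rank three is the cycle matroid of $K_4$.

**Definition 10.** A ***sheet*** is a set $S\subseteq\mathbb R^J$ of pairwise compatible points that is homeomorphic to a nonempty open subset of $\mathbb R^r$. It is ***locally explainable*** if each of its points has a neighbourhood in $S$ that some marginal cost explains.

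**Lemma 11.** *If $S$ is a sheet and $T$ is a basis of $M$, then $x\mapsto x_T$ maps $S$ homeomorphically onto an open subset of $\mathbb R^T$.*

**Proof:** If $x_T=x'_T$, then a vector of $\mathcal D$ with the signs of $x-x'$ vanishes on a basis. It is therefore zero, and $x=x'$. The map is thus continuous and injective, and invariance of domain applies. ■

Near a point of a sheet, the coordinates in any independent set can therefore be varied freely. By the sign test, the coordinates on all but one element of a circuit determine the remaining one.

**Lemma 12.** *Let $M$ be connected of rank at least two. If $\varphi$ and $\psi$ both explain a neighbourhood of $x^0$ in a sheet, then there are $\alpha>0$ and $\beta\in\mathcal D$ such that $\psi_j=\alpha\varphi_j+\beta_j$ near $x^0_j$ for all $j$.*

**Proof:** Let $P$ be a circuit with $|P|\ge3$ and fix $k\in P$. For $j\in P$ define a continuous function $h_j$ near zero by

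$$u_j=e_P(j)\big(\varphi_j(x_j)-\varphi_j(x_j^0)\big),\qquad h_j(u_j)=e_P(j)\big(\psi_j(x_j)-\psi_j(x_j^0)\big).$$

Both $\varphi(x)$ and $\psi(x)$ are orthogonal to $e_P$. By Lemma 11 the numbers $u_j$, $j\in P-k$, vary freely near zero, and

$$\sum_{j\in P-k}h_j(u_j)=-h_k\Big(-\sum_{j\in P-k}u_j\Big). \tag{2}$$

Setting all but one variable to zero shows that each $h_j$, $j\ne k$, equals $h(u):=-h_k(-u)$. Keeping two variables gives $h(u+u')=h(u)+h(u')$ near zero, so $h$ is linear there. Hence the $\psi_j$, $j\in P$, are locally affine functions of the $\varphi_j$ with a common positive slope.

Any two nonparallel elements lie in such a circuit, and there are at least two parallel classes. So one slope $\alpha$ serves all of $J$. Finally, $\beta=\psi(x^0)-\alpha\varphi(x^0)\in\mathcal D$. ■

**Lemma 13.** *If $M$ is the cycle matroid of $K_4$, then every sheet is locally explainable.*

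**Proof:** By Theorem 9 we may assume that $\mathcal D$ is given by

$$v_{02}=v_{01}+v_{12},\qquad v_{13}=v_{12}+v_{23},\qquad v_{03}=v_{01}+v_{12}+v_{23}. \tag{3}$$

Use $(p,q,s)=(x_{01},x_{12},x_{23})$ as coordinates on a small open box around the given point. By Lemma 11 and the sign test,

$$x_{02}=F(p,q),\qquad x_{13}=F'(q,s),\qquad x_{03}=W(p,q,s)$$

for continuous functions that are strictly increasing in each variable.

Apply the sign test on the triangle $\{02,23,03\}$ to two points with the same $s$. It shows that $W$ orders the pairs $(p,q)$ as $F$ does. Likewise, the triangle $\{01,13,03\}$ shows that $W$ orders the pairs $(q,s)$ as $F'$ does. So Theorem 8 applies, and we take its three functions as $\varphi_{01},\varphi_{12},\varphi_{23}$.

Now $F$ and $\varphi_{01}(p)+\varphi_{12}(q)$ induce the same order. The latter is therefore $\varphi_{02}(F(p,q))$ for a strictly increasing bijection $\varphi_{02}$ between the two ranges. Both ranges are open intervals, so $\varphi_{02}$ is continuous. The functions $\varphi_{13}$ and $\varphi_{03}$ arise in the same way, and $\varphi(x)$ satisfies (3). ■

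The induction from $K_4$ to larger matroids rests on two dual spanning properties.

**Lemma 14.** *Let $M$ be regular and 3-connected with at least four elements, and let $k\in J$.*

1. *The space $\{v\in\mathcal D:v_k=0\}$ is spanned by vectors of $\mathcal D$ each of which vanishes on some circuit through $k$.*
2. *The space $\{c\in\mathcal C:c_k=0\}$ is spanned by the vectors $e_P$ of those circuits $P$ whose columns do not span $a_k$.*

**Proof:**

1. Let $V$ be the intersection of the spaces $\operatorname{span}\{a_j:j\in P-k\}$ over all circuits $P$ through $k$. It contains $a_k$. Writing $v=yE$ and taking orthogonal complements, we see that the claim is $V=\mathbb Ra_k$.

   Let $w\in V$ and replace $a_k$ by $a_k+\epsilon w$. Every circuit stays dependent, and for small $\epsilon>0$ every independent set stays independent. So the matroid is unchanged. By Theorem 9 there are an invertible matrix $R$ and nonzero scalars $\lambda_j$ with
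   $$Ra_j=\lambda_ja_j\quad(j\ne k),\qquad Ra_k=\lambda_k(a_k+\epsilon w).$$
   The linear relation on a circuit is unique up to scaling, so $\lambda$ is constant on each circuit avoiding $k$. Since $M\backslash k$ is connected, $\lambda$ is constant on $J-k$. These columns span $\mathbb R^r$, so $R$ is a multiple of the identity and $w\in\mathbb Ra_k$.

2. Apply the first part to the dual matroid, which exchanges $\mathcal C$ and $\mathcal D$. The space in question is then spanned by vectors $c\in\mathcal C$ that vanish on some cocircuit through $k$. Such a $c$ is a combination of vectors $e_P$ with $P$ in the complement of this cocircuit. That complement is a hyperplane of $M$ which does not contain $k$, so it does not span $a_k$. ■

**Theorem 15.** *Let $M$ be connected and regular, with $\operatorname{si}(M)$ 3-connected and $r\ge3$. Then every sheet is locally explainable.*

**Proof:** Fix a sheet $S$ and a point $x^0\in S$. We use induction on $|J|$.

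Suppose first that two columns $a_k,a_l$ are proportional, and scale them to be equal. Near $x^0$ we have $x_k=h(x_l)$ with $h$ continuous and strictly increasing. Omitting coordinate $k$ gives a sheet for $M\backslash k$. A local marginal cost for that sheet extends by $\varphi_k=\varphi_l\circ h^{-1}$.

We may thus assume that $M$ is simple and 3-connected. By Lemma 13 we may assume $r\ge4$. Choose $k$ such that $\operatorname{si}(M/k)$ is 3-connected. By Lemma 11, applied to a basis containing $k$, and by Theorem 3, the slice

$$S^0=\{x_{J-k}:x\in S,\ x_k=x_k^0\}$$

is a sheet for $M/k$. By induction, functions $\varphi_j$, $j\ne k$, explain it near $x^0_{J-k}$.

First we show that these functions also work off the slice. Let $P$ be a circuit that does not span $a_k$, and let $l\in P$. The set $(P-l)\cup\{k\}$ is independent, so it lies in a basis $T$. For $x\in S$ near $x^0$, let $x'\in S$ have the same coordinates on $T-k$ and have $x'_k=x^0_k$. Then $x'$ is near $x^0$ and belongs to the slice. It agrees with $x$ on $P-l$, hence on $P$. Therefore

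$$\sum_{j\in P}e_P(j)\varphi_j(x_j)=\sum_{j\in P}e_P(j)\varphi_j(x'_j)=0.$$

By the second part of Lemma 14, the vector $(\varphi_j(x_j))_{j\ne k}$ is orthogonal to all of $\{c\in\mathcal C:c_k=0\}$. Since $J-k$ spans, there is a unique $v(x)\in\mathcal D$ with

$$v_j(x)=\varphi_j(x_j)\qquad\text{for all }j\ne k. \tag{4}$$

Lemma 11, with a basis inside $J-k$, shows that $x\mapsto v(x)$ is a homeomorphism from a neighbourhood of $x^0$ onto an open subset of $\mathcal D$.

It remains to show that $v_k(x)$ is an increasing function of $x_k$. By the first part of Lemma 14, the space $\{v\in\mathcal D:v_k=0\}$ has a basis $w^1,\dots,w^{r-1}$ in which each $w^i$ vanishes on a circuit $P_i$ through $k$. Choose one more circuit $P$ through $k$ and an element $l\in P-k$. As $P-l$ is independent, some $w^r\in\mathcal D$ has $w^r_k=1$ and vanishes on $P\setminus\{k,l\}$. Then $e_P(l)w^r_l=-e_P(k)$. Parametrize a neighbourhood of $x^0$ by

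$$v(x)=v(x^0)+s_1w^1+\dots+s_rw^r,\qquad |s_i|<\rho .$$

For $i<r$, changing $s_i$ leaves $x$ fixed on $P_i-k$ by (4), and so leaves $x_k$ fixed. Increasing $s_r$ leaves $x$ fixed on $P\setminus\{k,l\}$ and moves $x_l$ in the direction of $w^r_l$. The sign test on $P$ then forces $x_k$ to increase. Thus $x_k$ is a continuous, strictly increasing function of $v_k(x)=v_k(x^0)+s_r$ alone. Let $\varphi_k$ be its inverse. Then $\varphi(x)=v(x)\in\mathcal D$ near $x^0$. ■

### 4.2 From Local Costs to a Global Cost

The same value of $x_j$ may occur for distant right-hand sides, and the local costs found there must be shown to agree. We do this by a local-to-global convexity argument of the Tietze–Nakajima type.

**Proof of Theorem 7, (a) implies (b), and uniqueness:** Let $S=X(B)$. By Lemma 4, $X$ is locally Lipschitz. It is therefore a homeomorphism from the open convex set $B$ onto $S$, with inverse $E$. In particular $S$ is simply connected. Moreover, $S=\{x\in I:X(Ex)=x\}$ is closed in $I$.

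Every point of $S$ has an open neighbourhood which is a sheet and, by Theorem 15, is explained by a marginal cost. By Lemma 11, this marginal cost maps the neighbourhood homeomorphically onto an open subset of $\mathcal D$. By Lemma 12, two such charts differ locally by a map $v\mapsto\alpha v+\beta$ with $\alpha>0$ and $\beta\in\mathcal D$. These maps form a group, each is determined by its restriction to any nonempty open set, and they take marginal costs to marginal costs.

Since $S$ is simply connected, one chart can be continued along paths to all of $S$. This is the usual developing map [22, Section 3.4]. We obtain a local homeomorphism $\Phi:S\to\mathcal D$ which near every point is given by a marginal cost.

Call a path $\gamma:[0,1]\to S$ *straight* if $\Phi(\gamma(t))$ is affine in $t$. On a straight path, $\gamma_j$ is strictly increasing, constant or strictly decreasing according to the sign of $\Phi_j(\gamma(1))-\Phi_j(\gamma(0))$. This holds locally because $\Phi$ is locally a marginal cost, and hence it holds on $[0,1]$. In particular, a straight path stays in the box spanned by its ends.

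We claim that any two points of $S$ are joined by a straight path. Fix $x\in S$. Let $\Omega$ be the set of $v\in\mathcal D$ for which the segment from $\Phi(x)$ to $v$ lifts to a path in $S$ starting at $x$, and let $\sigma(v)$ be the end of the lift. As for any local homeomorphism between manifolds, lifts are unique, $\Omega$ is open, and $\sigma$ is continuous. Since $\Phi(\sigma(v))=v$, the set $\sigma(\Omega)$ is open in $S$.

To see that it is closed, let $\sigma(v^n)\to y\in S$. Then $v^n\to v:=\Phi(y)$. The points $x$, $y$ and all $\sigma(v^n)$ lie in a compact box inside $I$. Its intersection $K$ with $S$ is compact and contains the straight paths from $x$ to the points $\sigma(v^n)$. By continuity of $\sigma$, the lift of the segment towards $v$ is a pointwise limit of these paths for as long as it exists. So it stays in $K$.

By compactness there is $\rho>0$ such that, at every $y'\in K$, the map $\Phi$ has a local inverse on the ball of radius $\rho$ around $\Phi(y')$. The lift can thus always be prolonged by a fixed amount, and it reaches the end of the segment. Hence $v\in\Omega$ and $\sigma(v)=y$. As $S$ is connected, $\sigma(\Omega)=S$, which proves the claim.

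It follows that

$$\operatorname{sign}\big(\Phi_j(x)-\Phi_j(y)\big)=\operatorname{sign}(x_j-y_j)\qquad\text{for all }x,y\in S,\ j\in J. \tag{5}$$

So $\Phi_j(x)=\varphi_j(x_j)$ for a strictly increasing function $\varphi_j$ on the interval $X_j(B)$. Every $j$ lies in a basis. By Lemma 11 the interval is therefore open, and $\varphi_j$ agrees near each point with a local marginal cost, so it is continuous. Thus $\varphi$ explains $S$.

If $\psi$ also explains $S$, then Lemma 12 gives $\psi(x)=\alpha\varphi(x)+\beta$ near each point of $S$. The pair $(\alpha,\beta)$ is locally constant, hence constant. ■

### 4.3 Necessity of 3-Connectivity

**Lemma 16.** *A sheet that is closed in $\mathbb R^J$ is the set of values of a consistent rule on $\mathbb R^J$.*

**Proof:** By Lemma 4, $E$ is injective on the sheet and has a closed image. By invariance of domain the image is open, so it is all of $\mathbb R^r$. ■

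**Proof of Theorem 7, (c) implies (a):** Suppose that (a) fails. We construct a closed sheet $S$ with two open parts $S^-,S^+$ and two indices $j,k$ such that:

- each part is explained by a linear marginal cost;
- the ratio of the slopes at $j$ and $k$ is different on the two parts;
- each of $x_j$ and $x_k$ takes all real values on $S^-$.

Suppose that $\varphi$ explained such a sheet. Lemma 12, applied on $S^-$, would make $\varphi_j$ and $\varphi_k$ locally affine on $\mathbb R$, hence affine. By the same lemma their slopes would have both ratios. This is impossible, so by Lemma 16 the sheet refutes (c).

*Case 1: $r=2$.* A connected regular matroid of rank two has exactly three parallel classes. We may assume that every column is $(1,0)$, $(0,1)$ or $(1,1)$. Let $S$ consist of the vectors with values

$$p,\qquad q,\qquad p+q+\max(p,q)\qquad(p,q\in\mathbb R)$$

on the three classes. A difference of two points has values $\Delta p$, $\Delta q$ and $\mu\Delta p+\nu\Delta q$ with $\mu,\nu\in[1,2]$. It has the signs of $(\mu\Delta p,\nu\Delta q)E$, so $S$ is a closed sheet. The part $S^-=\{p<q\}$ is explained by the slopes $(1,2,1)$, and $S^+=\{p>q\}$ by $(2,1,1)$. Take $j$ and $k$ from the first two classes.

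*Case 2: $\operatorname{si}(M)$ is not 3-connected.* There is a partition $J=J_1\cup J_2$ whose column spans $V_1,V_2$ have dimension at least two and meet in a line $\mathbb Ra_0$. Identify a pair $(u,w)$ of linear forms on $V_1$ and $V_2$ with the vector having entries $u(a_i)$ on $J_1$ and $w(a_i)$ on $J_2$. These pairs form a space of dimension $r+1$, in which $\mathcal D$ is the hyperplane $w(a_0)=u(a_0)$. Let $S$ be the hypersurface

$$w(a_0)=u(a_0)+\max(u(a_0),0).$$

A difference $(u,w)$ of two of its points has $w(a_0)=\mu u(a_0)$ with $\mu\in[1,2]$. It has the signs of $(\mu u,w)\in\mathcal D$, so $S$ is a closed sheet. The part $S^-=\{u(a_0)<0\}$ is explained by slope 1 everywhere. The part $S^+=\{u(a_0)>0\}$ is explained by slope 2 on $J_1$ and slope 1 on $J_2$. Take $j\in J_1$ and $k\in J_2$ whose columns are not multiples of $a_0$. ■

## 5 Consequences and Limits

### 5.1 Scale-Invariant Rules and Finite Data

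In this subsection $M$ is connected and regular and satisfies Theorem 7(a). The uniqueness statement turns a symmetry of the rule into a formula for the cost.

**Corollary 17.** *Let $X$ be a locally consistent rule on $\mathbb R^J$ with $X(\lambda b)=\lambda X(b)$ for all $\lambda>0$. Then there are one exponent $p>1$ and weights $w_j^+,w_j^->0$ such that $X(b)$ solves (P) for every $b$ with*

$$f_j(\xi)=w_j^+\max(\xi,0)^p+w_j^-\max(-\xi,0)^p .$$

**Proof:** We have $X(0)=0$. Each $X_j(B)$ is an open interval around zero that is invariant under scaling, so it is $\mathbb R$. Let $\varphi$ explain the rule. After subtracting $\varphi(0)\in\mathcal D$ we have $\varphi(0)=0$. The functions $\varphi_j(\lambda\xi)$ also explain the rule. By uniqueness, $\varphi_j(\lambda\xi)=\alpha(\lambda)\varphi_j(\xi)$ with $\alpha$ independent of $j$. The function $\alpha$ is multiplicative and strictly increasing, so $\alpha(\lambda)=\lambda^{p-1}$ for some $p>1$. Put $\xi=\pm1$ and integrate. ■

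The theorem also applies approximately to finite data, if they are dense and pass the test uniformly. Call two points *$\Lambda$-compatible* if their difference is $(\lambda_jv_j)_{j\in J}$ with $v\in\mathcal D$ and $1\le\lambda_j\le\Lambda$. This means that both are optimal for a separable quadratic cost whose curvatures differ by a factor of at most $\Lambda$.

**Corollary 18.** *For every $\Lambda\ge1$ and $\epsilon>0$ there is $\delta=\delta(E,\Lambda,\epsilon)>0$ with the following property. Let $S$ be a finite set of pairwise $\Lambda$-compatible points, translated so that $0\in S$. Suppose that every $b$ with $\|b\|\le1/\delta$ is within distance $\delta$ of $E(S)$. Then some rule $X$ on $\mathbb R^J$ that is explained by a marginal cost satisfies $\|x-X(Ex)\|\le\epsilon$ for all $x\in S$ with $\|Ex\|\le1/\epsilon$.*

**Proof:** Suppose that there are counterexamples $S_n$ for $\delta=1/n$. By Lemma 4, the inverse of $E$ on $S_n$ is Lipschitz with a constant independent of $n$. Extend it coordinatewise to a map $X_n$ on $\mathbb R^r$, again with a uniform Lipschitz constant. As $X_n(0)=0$, a subsequence converges locally uniformly to a map $X$.

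Every $b$ is a limit of points of $E(S_n)$, and $\Lambda$-compatibility is a closed condition. So $X$ is a consistent rule, and Theorem 7 explains it. For large $n$ in the subsequence, $X$ approximates $S_n$ as required, a contradiction. ■

### 5.2 Gains and Attained Bounds

One motive for the monotropic framework in [15] is to cover generalized networks. Theorem 7 does not extend to them.

**Example 19.** Let $u_1,u_2,u_3$ be the unit vectors of $\mathbb R^3$, and let $E_\gamma$ have the columns

$$u_1,\quad u_2,\quad u_3,\quad u_1-u_2,\quad u_2-u_3,\quad u_3-\gamma u_1 .$$

This is $K_4$ with the equation of one node omitted and a gain on one arc. Its matroid is 3-connected for $\gamma>1$. Every maximal minor is $0$, $\pm1$, $\pm\gamma$ or $\pm(1-\gamma)$, so $E_2$ and $E_3$ have the same signed circuits. By Lemma 16, the row space of $E_3$ is the set of values of a consistent rule for $E_2$. A marginal cost explaining it would satisfy

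$$\begin{aligned}\varphi_4(p-q)&=\varphi_1(p)-\varphi_2(q),\\ \varphi_5(q-s)&=\varphi_2(q)-\varphi_3(s),\\ \varphi_6(s-3p)&=\varphi_3(s)-2\varphi_1(p)\end{aligned}$$

for all $p,q,s$. As in (2), the first two equations make $\varphi_1,\varphi_2,\varphi_3$ affine with one slope $\alpha>0$. The third then gives $3\alpha=2\alpha$, which is impossible.

Theorem 7 covers transportation problems with at least three sources and three sinks when all shipments are positive. It fails when shipments may vanish.

**Example 20.** Consider flows $x\ge0$ on $K_{4,4}$, with all arcs directed from one side to the other. The columns of $E$ are the vertices of a product of two tetrahedra. De Loera [10] constructs a triangulation of this polytope that is not induced by any vector of heights. Assign to each feasible $b$ the unique flow supported on a simplex of this triangulation.

Any two such flows $x,x'$, with supports $\tau,\tau'$, are optimal for a common cost. Indeed, a circuit in $\tau\cup\tau'$ violating the sign test would, up to sign, have its positive part in $\tau$ and its negative part in $\tau'$. This cannot happen in a triangulation. So Theorem 3 provides $\varphi_j$ for $j\in\tau\cup\tau'$, and we take $\varphi_j(0)$ large on the other arcs.

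Suppose that one marginal cost made all these flows optimal under $x\ge0$. Consider the flow equal to 1 on a maximal simplex $\tau$ and to 0 elsewhere. Its optimality gives $v\in\mathcal D$ with $v_j=\varphi_j(1)$ on $\tau$ and $v_j\le\varphi_j(0)<\varphi_j(1)$ off $\tau$. The heights $\varphi_j(1)$ would then induce the triangulation, a contradiction.

## 6 Conclusion and Future Work

We have studied inverse monotropic problems with differentiable, strictly convex costs and observations off the bounds. A sign test on cuts or cycles decides the case of two observations, while three observations on a network are as hard as linear programming. With complete observations the sign test, even applied locally, yields an essentially unique cost on every simple 3-connected network. Among connected regular matroids of rank at least two, this happens exactly when the simplification is 3-connected of rank at least three.

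Several questions remain open. Corollary 18 rests on compactness and gives no bound on the number of observations, and an explicit rate would be useful in estimation. Example 19 shows that 3-connectivity alone is not enough beyond regular matroids, and we do not know which other matrices have the property. It would also be of interest to find a condition that excludes Example 20 and restores the theorem for traffic networks with unused arcs.

## References

[1] R.K. Ahuja and J.B. Orlin. Inverse optimization. *Operations Research*, 49:771–783, 2001.

[2] R.K. Ahuja and J.B. Orlin. Combinatorial algorithms for inverse network flow problems. *Networks*, 40:181–187, 2002.

[3] A. Aswani, Z.-J.M. Shen, and A. Siddiq. Inverse optimization with noisy data. *Operations Research*, 66:870–892, 2018.

[4] D. Bertsimas, V. Gupta, and I.C. Paschalidis. Data-driven estimation in equilibrium using inverse optimization. *Mathematical Programming*, 153:595–633, 2015.

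[5] P. Broström and K. Holmberg. Valid cycles: A source of infeasibility in open shortest path first routing. *Networks*, 52:206–215, 2008.

[6] T.H. Brylawski and D. Lucas. Uniquely representable combinatorial geometries. In *Teorie Combinatorie*, pages 83–104. Accademia Nazionale dei Lincei, Rome, 1976.

[7] I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics*, 19:2032–2066, 1991.

[8] W.H. Cunningham. On matroid connectivity. *Journal of Combinatorial Theory, Series B*, 30:94–99, 1981.

[9] G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*, pages 16–26. Stanford University Press, 1960.

[10] J.A. De Loera. Nonregular triangulations of products of simplices. *Discrete and Computational Geometry*, 15:253–264, 1996.

[11] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In *Proceedings of ICALP*, 2022.

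[12] D. Gale. A note on revealed preference. *Economica*, 27:348–354, 1960.

[13] A. González-Sanz, M. Groppe, and A. Munk. Identifiability and exact reconstruction of the optimal transport cost on finite spaces. arXiv:2410.23146, 2024.

[14] W.M. Gorman. The structure of utility functions. *Review of Economic Studies*, 35:367–390, 1968.

[15] Ç. Güler. Inverse tension problems and monotropic optimization. Preprint, University of Kaiserslautern.

[16] A. Itai. Two-commodity flow. *Journal of the ACM*, 25:596–611, 1978.

[17] F. Matúš. Matroid representations by partitions. *Discrete Mathematics*, 203:169–194, 1999.

[18] J. Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

[19] J. Renz and D. Mitra. Qualitative direction calculi with arbitrary granularity. In *Proceedings of PRICAI*, 2004.

[20] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

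[21] R.T. Rockafellar. *Network Flows and Monotropic Optimization*. John Wiley and Sons, New York, 1984.

[22] W.P. Thurston. *Three-Dimensional Geometry and Topology*, Volume 1. Princeton University Press, 1997.

[23] H. Wu. On contractible and vertically contractible elements in 3-connected matroids and graphs. *Discrete Mathematics*, 179:185–203, 1998.

[24] T. Zaslavsky. Associativity in multiary quasigroups: The way of biased expansions. *Aequationes Mathematicae*, 83:1–66, 2012.
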